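# Convergence of Gradient Tracking over Switching Undirected Networks Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient tracking is run on networks whose links fail and recover, and one would like to determine its admissible step-sizes from the list of possible graphs. We prove that no exact test exists. Given finitely many connected undirected graphs, smooth strongly convex scalar costs and a step-size, it is undecidable whether the method converges under every switching signal. For quadratic costs, it is undecidable whether a given interval $(0,\bar\alpha)$ is an admissible range of step-sizes. Both statements hold when each graph alone gives convergence, the condition number is arbitrarily close to one, and the step-size is an arbitrarily small fraction of the spectral gap. They hold for unweighted regular graphs, and also for a fixed number of agents with rational link weights.

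**Note to Practitioners.** Symmetric link failures keep a network balanced, and consensus tolerates them as long as the network stays connected. Gradient tracking can diverge under the same failures, even if it converges on every topology that occurs. Conservative sufficient conditions remain useful. However, no eigenvalue computation, Lyapunov search or hierarchy of semidefinite programs can certify every convergent design.

## I. Introduction

Gradient tracking [2], [3] minimizes a sum of local costs by combining consensus with a running estimate of the average gradient. Doostmohammadian et al. [1] study its discretization over balanced switching networks, with emphasis on undirected networks subject to link removal. They derive an admissible step-size interval from the eigenvalues of the individual graphs. Other approaches give small-gain bounds [2], semidefinite certificates [4], [5], or exact rates by eigen-decomposition [6]. This raises a basic question: can some test tell exactly whether a given family of graphs and a given step-size are safe?

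For consensus the answer is yes, by a theorem of Blondel and Olshevsky [7]. For arbitrary matrices, boundedness of all products is undecidable [8], [9]. The same holds for systems with switched delays when the plant and controller are part of the input [10]. These reductions choose the dynamics freely. In gradient tracking the update is fixed, and the switching acts only through symmetric averaging matrices.

We show that the answer is nevertheless no.

1. For quadratic costs, it is undecidable whether all step-sizes in $(0,\bar\alpha)$ give convergence (Theorem 2).
2. For ridge-regularized logistic costs, convergence at a single given step-size is undecidable. The convergent instances are not even recursively enumerable (Theorem 3).
3. For quadratic costs, undecidability begins within an absolute constant factor of the step-size below which every instance converges (Remark 1).

The proof starts from two counter-rotating rings of agents. They sustain a wave through a geometric phase, in the sense of [11]. We then perturb the link weights so that an automaton controls the amplitude of this wave, and show that no other switching signal can amplify it. The use of an automaton with a reset comes from Blondel and Tsitsiklis [8], and the extremal norm from Rota and Strang [12].

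**General Notations:** $x_\perp$ is the projection of $x$ on $\mathbf 1^\perp$, $\Phi^+$ is the pseudo-inverse, and $\mathrm i^2=-1$. For row vectors, $\omega_1\wedge\omega_2=\omega_1^\top\omega_2-\omega_2^\top\omega_1$. A norm is called Euclidean if it comes from an inner product.

## II. Problem Statement

### A. Preliminaries

An *automaton* consists of matrices $T_1,\dots,T_p\in\mathbb Q^{d\times d}$ and vectors $b,\ell\in\mathbb Q^d$. For a word $w=j_1\cdots j_r$, put $T_w=T_{j_r}\cdots T_{j_1}$. The automaton is *positive* if $\ell^\top T_wb>0$ for some word $w$.

**Lemma 1** [9]. *There are fixed $d,p$ for which positivity is undecidable.*

This is the strict threshold problem for probabilistic automata of fixed size, with the threshold subtracted from the accepting vector. We fix such $d,p$ throughout. The next fact is also classical [13].

**Lemma 2.** *Let $\Phi$ have full column rank, and let $\Phi^\top\Psi$ and $\hat W$ be symmetric. Put $E=\Psi-\hat W\Phi$. Then*
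$$W=\hat W+E\Phi^++(E\Phi^+)^\top-(\Phi^+)^\top\Phi^\top E\,\Phi^+$$
*is symmetric and satisfies $W\Phi=\Psi$. If $\hat W\mathbf 1=\mathbf 1$ and $\mathbf 1^\top\Phi=\mathbf 1^\top\Psi=0$, then $W\mathbf 1=\mathbf 1$.*

Both claims follow by multiplication, since $\Phi^\top E$ is symmetric.

### B. Formulation

The agents minimize $\sum_{i=1}^nf_i$ over $\mathbb R$. Let $L_q$ be the Laplacians of finitely many undirected graphs. For a sampling step $\eta$ and a step-size $\alpha$, put $W_q=I-\eta L_q$ and $a=\eta\alpha$. With $\nabla F(x)=(f_i'(x_i))_i$, the method is
$$
\begin{aligned}
x(t+1)&=W_{q(t)}x(t)-a\,y(t),\\
y(t+1)&=W_{q(t)}y(t)+\nabla F(x(t+1))-\nabla F(x(t)).
\end{aligned}\tag{1}
$$
We use the standard initialization $y(0)=\nabla F(x(0))$. The method is *convergent* if every $x_i(t)$ tends to the minimizer, for every $x(0)$ and every signal $q(\cdot)$. It is *divergent* if some $x(0)$ and some signal make $x(t)$ unbounded.

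Fix a rational $\delta\in(0,1/2]$ and put $\gamma=1+\delta$.

**Assumption 1.** Every cost satisfies $1-\delta\le f_i''\le1+\delta$.

**Assumption 2.** Every $W_q$ is nonnegative with positive diagonal. Its eigenvalues on $\mathbf 1^\perp$ lie in $[-1/2,1-\lambda]$, where $0<\lambda\le1$.

In this notation, the step-size bound of [1] is $a<\lambda/\gamma$.

For quadratic costs with Hessian $H$, one step multiplies $\xi=(x,y)$ by the matrix $M$ below:
$$
M(W,a)=\begin{pmatrix}W&-aI\\H(W-I)&W-aH\end{pmatrix},\qquad K=\begin{pmatrix}-H&I\\I&0\end{pmatrix}.
$$
After translating the minimizer to zero, the state lies in the invariant space $\mathcal X=\{\mathbf 1^\top(y-Hx)=0\}$. The product $KM(W,a)$ is symmetric, so every step is self-adjoint for the form $\xi^\top K\xi'$. This form is nondegenerate on $\mathcal X$, because $\mathcal X$ is the $K$-orthogonal complement of $(\mathbf 1,0)$ and $\mathbf 1^\top H\mathbf 1\ne0$.

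**Lemma 3.** *There is an absolute $c_0\in(0,1)$ with the following property. Let Assumptions 1–2 hold with quadratic costs, and put $\kappa=c_0\min\{1,\sqrt\lambda/\delta\}$. If $0<a\le c_0\kappa\lambda$, then each step multiplies $\|x\|^2+\kappa^2\|y_\perp\|^2$ on $\mathcal X$ by at most $1-a/4$.*

*Proof.* Put $\bar x=\mathbf 1^\top x/\sqrt n$, $u=x_\perp$, $v=\kappa y_\perp$ and $L=I-W$. Let $\bar h\ge1/2$ be the mean curvature. On $\mathcal X$,
$$
\begin{aligned}
\bar x^+&=(1-a\bar h)\bar x+O(a\|u\|),\qquad u^+=Wu-(a/\kappa)v,\\
v^+&=Wv-\kappa Lu-\kappa[(H-I)Lu]_\perp+O\big(a(|\bar x|+\|u\|+\|v\|)\big).
\end{aligned}
$$
Let $D^2=u^\top Lu+v^\top Lv$, so that $D^2\ge\lambda(\|u\|^2+\|v\|^2)$. Multiplication by $W$ decreases $\|u\|^2+\|v\|^2$ by at least $D^2/2$. We also have
$$\|Lu\|\le2D,\qquad |(Wv)^\top Lu|\le D^2,\qquad \kappa\delta\|v\|\le c_0D,\qquad a/\kappa\le c_0\lambda.$$
Expand the squares, and bound the terms $O(a|\bar x|(\|u\|+\|v\|))$ by $a\bar x^2/8+O(c_0)D^2$. The total change is at most $-a\bar x^2/2-(1/2-O(c_0))D^2$. This proves the claim for small $c_0$. ∎

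## III. The Proposed Network Model

### A. The Networked Dynamics

Take a large integer $N$, and put $\theta=\pi/N$ and $\lambda=\theta^2$. Choose a rational $\sigma>0$ such that
$$\bar a:=\frac{\sigma^2}{1+\delta}=\frac{8\theta^3}{\delta}+O(\theta^4),$$
and put $a_0=\min\{\bar a/2,\ c_0\kappa\lambda\}$.

Arrange the agents in two rings, each made of $N$ clusters of $Q$ agents. The costs are $h_ix^2/2$, with $h_i=1+\delta$ on the first ring and $h_i=1-\delta$ on the second.

We use the inner product $x^\top x'/Q$ and write matrices in orthonormal coordinates. The cluster indicators are orthonormal and give the *ring coordinates*. Vectors orthogonal to all of them are called *auxiliary*.

Let $J$ be the cyclic shift of order $N$. Put $C=\exp(\tau(J+J^{-1}-2I)/4)$, where $\tau\in[1,2]$. This is a symmetric stochastic matrix with positive entries. The reference matrix of *phase* $k\in\mathbb Z_N$ is
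$$
W_k^0=\frac12\begin{pmatrix}C&CJ^k\\CJ^{-k}&C\end{pmatrix}\oplus W_k'.\tag{2}
$$
Here $W'_k$ is any symmetric operator on the auxiliary vectors with $\|W'_k\|\le\sigma$. Thus the two rings average with each other at offset $k$. Write $M_k^0=M(W_k^0,\bar a)$.

We use a separate norm $\|\cdot\|_k$ for the state after a graph of phase $k$. A step of phase $k'$ that follows phase $k$ is always measured from $\|\cdot\|_k$ to $\|\cdot\|_{k'}$.

**Lemma 4.** *For all large $N$ there are $\tau=3/2+O(\theta)$ and $\vartheta<1$, independent of $Q$ and the $W_k'$, and Euclidean norms $\|\cdot\|_k$ on $\mathcal X$, with these properties.*

*(a) If $k'\ne k\pm1$, then $M^0_{k'}$ has norm at most $\vartheta$. The matrix $M(W^0_{k'},a_0)$ has norm at most $\vartheta$ for all $k,k'$.*

*(b) There are planes $\mathcal D_k^+,\mathcal D_k^-$ with $\mathcal D_k^+\cap\mathcal D_k^-=0$ such that $M^0_{k\pm1}$ maps $\mathcal D_k^\pm$ isometrically onto $\mathcal D_{k\pm1}^\pm$. It maps the orthogonal complement of the first plane into that of the second, with norm at most $\vartheta$.*

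*(c) If the columns of $\binom XY$ form a basis of $\mathcal D_k^+$, then $[X\ Y]$ has rank four.*

*Proof.* Constants in $O(\cdot)$ depend only on $\delta$. Put $v=\sqrt8\,\theta y/\delta$ and $\rho=a/\bar a\le1$.

On the auxiliary part, use the standard norm of $(x,v)$. There every step has norm $O(\theta)$.

Split the ring coordinates into Fourier modes, with $J=e^{2\mathrm im\theta}$ on mode $m$. Mode $0$ is a fixed complete graph on two nodes. On it use the norm of Lemma 3 with gap one, in which both step-sizes give strict contractions.

*Step 1: the other modes.* For $m\ne0$, put $c_m=\exp(-\tau\sin^2m\theta)$ and use the basis
$$e_k=\tfrac1{\sqrt2}(e^{\mathrm imk\theta},e^{-\mathrm imk\theta}),\qquad e_k'=\tfrac1{\sqrt2}(e^{\mathrm imk\theta},-e^{-\mathrm imk\theta}).$$
In this basis $W_k^0=\operatorname{diag}(c_m,0)$ and $H=\begin{pmatrix}1&\delta\\\delta&1\end{pmatrix}$. Up to an overall sign, passing from basis $k$ to basis $k'$ multiplies coordinates by
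$$\begin{pmatrix}\cos\phi&-\mathrm i\sin\phi\\-\mathrm i\sin\phi&\cos\phi\end{pmatrix},\qquad \phi\equiv m(k'-k)\theta \pmod\pi,\quad|\phi|\le\pi/2.$$
Let $x',v'$ be the resulting coordinates, and put $g=\theta^2+\phi^2+1-c_m$. Up to a linear error of norm $O(\theta g)$, the step is
$$
\begin{aligned}
x_1^+&=c_mx_1'-\rho\sqrt8\,\theta^2v_1',&\quad v_1^+&=c_mv_1'-\sqrt8\,\theta x_2',\\
x_2^+&=-\rho\sqrt8\,\theta^2v_2',&v_2^+&=-(\sqrt8\,\theta/\delta)x_2'.
\end{aligned}\tag{3}
$$
In the variables $\xi_1=(x_1,v_1)$ and $\xi_2=\theta^{-1/2}(x_2,v_2)$, its matrix $A$ satisfies
$$
\begin{gathered}
A_{11}=c_m\cos\phi\,I+\sqrt8\,\theta\begin{pmatrix}0&-\rho\theta\cos\phi\\\mathrm i\sin\phi&0\end{pmatrix}+O(\theta g),\\
A_{12},A_{21}=O(\sqrt{\theta g}),\qquad A_{22}=O(\theta).
\end{gathered}\tag{4}
$$

*Step 2: tuning $\tau$.* Take $m=1$, $\phi=\theta$ and $\rho=1$. Then $A_{11}=I+\theta^2B+O(\theta^3)$, where
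$$B=-(\tau+\tfrac12)I+\sqrt8\begin{pmatrix}0&-1\\\mathrm i&0\end{pmatrix}.$$
The matrix $B$ is normal, with eigenvalues $-(\tau+\frac12)\pm2(1-\mathrm i)$. The eigenvector for the plus sign is $r_0=(1,-e^{-\mathrm i\pi/4})/\sqrt2$.

For eigenvalues near one, eliminating $\xi_2$ changes $A_{11}$ by $O(\theta^3)$. So $A$ has a simple eigenvalue
$$\mu=1+\theta^2(\tfrac32-\tau-2\mathrm i)+O(\theta^3),$$
which is continuous in $\tau$. Fix $\tau=3/2+O(\theta)$ so that $|\mu|=1$. The right and left eigenvectors $r,l$ can be normalized so that $r^*r=l^*r=1$. Both then have the form $(r_0+O(\theta),\,O(\theta^{3/2}))$.

*Step 3: the norm.* The real and imaginary parts of $r_0$ are independent. Apply Lemma 2 with $\hat W=I$, $\Phi=[\operatorname{Re}r\ \operatorname{Im}r]$ and $\Psi=[\operatorname{Re}l\ \operatorname{Im}l]$. Its hypothesis holds because $l^*r$ is real. We obtain a real symmetric $P$ with $Pr=l$ and
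$$P-I=\begin{pmatrix}O(\theta)&O(\theta^{3/2})\\O(\theta^{3/2})&O(\theta^3)\end{pmatrix}.$$
Use the form $\xi^*P\xi$ on modes $\pm1$, and take $P=I$ on the other nonzero modes. The sum of all these forms, taken in the bases of phase $k$, defines $\|\cdot\|_k^2$.

By (4), and since $A_{11}=I+O(g)$,
$$P-A^*PA=\begin{pmatrix}I-A_{11}^*A_{11}+O(\theta g)&O(\sqrt{\theta g})\\O(\sqrt{\theta g})&I+O(\theta)\end{pmatrix}.$$
Hence
$$\xi^*(P-A^*PA)\xi\ge\xi_1^*(I-A_{11}^*A_{11})\xi_1-O(\theta g)|\xi_1|^2+\tfrac12|\xi_2|^2.\tag{5}$$

*Step 4: strict contraction.* Put $s=|\sin\phi|/\theta$. By (4), the least eigenvalue of $I-A_{11}^*A_{11}$ is at least
$$1-c_m^2\cos^2\phi-\theta^2\sqrt{8(\rho^2+s^2)}-O(\theta g).$$
Since $1-c_1^2=3\theta^2+O(\theta^3)$, this equals, up to $O(\theta g)$,
$$\theta^2\Big[\big(\sqrt{\rho^2+s^2}-\sqrt2\big)^2+1-\rho^2\Big]+(c_1^2-c_m^2)\cos^2\phi.\tag{6}$$
The angle $\phi$ is an integer multiple of $\theta$. Also $c_1^2-c_m^2\ge\theta^2$ for $m\ne0,\pm1$. So (6) is at least a constant times $g$, unless $m=\pm1$, $\phi=\pm\theta$ and $\rho>1/2$. For large $N$, this and (5) prove (a).

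*Step 5: the planes.* In the case of Step 2, $r$ lies in the kernel of $P-A^*PA$, because $Pr=l$ and $|\mu|=1$. On $r_0^\perp$ we have $B+B^*=-8+O(\theta)$. So by (5), the form $P-A^*PA$ is positive definite on $\{\xi_1\perp r_0\}$, which is a complement of $\mathbb Cr$.

Thus $A$ is isometric on $\mathbb Cr$ and strictly contracting on its $P$-orthogonal complement. That complement is invariant because $Pr=l$. For $\phi=-\theta$ the matrix is $\bar A$, and the same holds with $\bar r$.

Let $\mathcal D_k^+$ and $\mathcal D_k^-$ consist of the real states on modes $\pm1$ whose mode-one coordinates lie in $\mathbb Cr$ and $\mathbb C\bar r$, respectively. This proves (b).

For (c), let $x,y\in\mathbb C^2$ be the mode-one components, on the two rings, of a nonzero state in $\mathcal D_k^+$. We must show that they are independent over $\mathbb C$. The next state is $(\mu\Lambda x,\mu\Lambda y)$, where $\Lambda=\operatorname{diag}(e^{\mathrm i\theta},e^{-\mathrm i\theta})$.

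If $y=\beta x$, then (1) gives $H(\mu\Lambda-I)x=-\bar a\beta^2x$. The matrix on the left is diagonal, with distinct entries $\pm\mathrm i\theta(1\pm\delta)+O(\theta^2)$. So one entry of $x$ vanishes. This is impossible, since $x$ is nearly parallel to $e_k$. ∎

### B. Encoding an Automaton in the Link Weights

The network will carry a vector $\zeta=(u,s,z)\in\mathbb R\times\mathbb R\times\mathbb R^d$. Here $u$ is the amplitude of the wave, $s$ is a pending increment, and $z$ is the state of the automaton. For small positive rationals $\epsilon_1,\epsilon_2,\epsilon_3$, define
$$
\begin{aligned}
G_{(0,0)}\zeta&=(u,\ \epsilon_3\ell^\top z,\ \epsilon_3ub),\\
G_{(0,j)}\zeta&=(u,\ 0,\ \epsilon_3T_jz)&&(1\le j\le p),\\
G_1\zeta&=(u+\epsilon_2s,\ \epsilon_1s,\ \epsilon_1z),\\
G_k\zeta&=(u,\ \epsilon_1s,\ \epsilon_1z)&&(2\le k<N).
\end{aligned}\tag{7}
$$
All these maps are close to $G^0=\operatorname{diag}(1,0,\dots,0)$. There will be one graph for each index $q$ in (7). Index $(0,j)$ has phase $0$ and is called *letter* $j$. Index $k$ has phase $k$.

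A *frame* is a matrix $S=\binom XY$ with $2(d+2)$ columns, indexed by $\mathbb R^{d+2}\otimes\mathbb R^2$. The first two are *amplitude columns*, and the rest are *register columns*. We define reference frames $S_0^0,\dots,S^0_{N-1}$ as follows.

The amplitude columns of $S_k^0$ form an orthonormal basis of $\mathcal D_{k-1}^+$, transported from one frame to the next by $M_k^0$. After $N$ steps this basis returns multiplied by a rotation $R^0$, since mode one is multiplied by $-\mu^N$.

For the registers, let $Q$ be a large power of two and fix one cluster of the first ring. The nonconstant Walsh vectors on this cluster, extended by zero, are orthonormal auxiliary vectors with entries $0,\pm1$. On them $H$ equals $h=1+\delta$, and $\bar ah=\sigma^2$. Choose pairwise disjoint lists $U_k,V_k$ of $2(d+1)$ Walsh vectors each. Set
$$\text{register columns of }S_k^0=\binom{U_k}{(\sigma/\bar a)V_k},\qquad W_k'=\sigma(U_kV_k^\top+V_kU_k^\top).$$
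Then $M_k^0$ annihilates these columns. With $S_N^0=S_0^0(I\otimes R^0)$, we get
$$M_k^0S_k^0=S_{k+1}^0(G^0\otimes I_2).$$

As a matrix on the agents, $W_k^0$ has positive entries for large $N$. Indeed, $W_k'$ affects only entries inside the chosen cluster. These are at least $(C_{00}/2-4(d+1)\sigma)/Q$, where $C_{00}\ge e^{-2}$ and $\sigma=O(\theta^{3/2})$.

**Lemma 5.** *Fix a large $N$ and then a large $Q$. For every $\varepsilon>0$ there are rational frames $S_k$ with columns in $\mathcal X$, a rational rotation $R$, and an algorithm with the following property. From any automaton, the algorithm computes the maps (7) and rational, symmetric, stochastic matrices $W_q$ with positive entries such that*
$$M(W_q,\bar a)S_k=S_{k+1}(G_q\otimes I_2),\qquad S_N:=S_0(I\otimes R),\tag{8}$$
*where $k$ is the phase of $q$. Moreover, $W_q,S_k,G_q$ are within $\varepsilon$ of $W_k^0,S_k^0,G^0$, respectively.*

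*Proof.* The equation $M(W,\bar a)\binom XY=\binom{X'}{Y'}$ is equivalent to $W\Phi=\Psi$, where
$$\Phi=[X\ \ Y],\qquad\Psi=[X'+\bar aY\ \ \ Y'-HX'+HX].$$
Near a reference frame, $\Phi$ has full column rank by Lemma 4(c). By Lemma 2, the only obstacle to a symmetric solution is the *defect* $\Omega=\Phi^\top\Psi-\Psi^\top\Phi$.

At first use $G_0:=G^0$ at phase $0$. Let $\Omega_k$ be the defect of (8) at phase $k$.

*Step 1: small rational defects.* For the reference frames and $\epsilon_2=0$, all defects vanish whatever $\epsilon_1$ is. This is because the register columns of $S^0_{k+1}$ use coordinates that $S_k^0$ does not use.

Fix a small $\epsilon_1$ and then a much smaller $\epsilon_2$. Replace $R^0$ by a rational rotation within $\epsilon_2$. Replace the amplitude columns by rational ones within $\epsilon_2$, still supported on the ring coordinates and with zero sum on each ring.

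Each $\Omega_k$ is now rational, skew-symmetric and $O(\epsilon_2)$. The defect $\Omega_0$ involves only amplitude columns.

*Step 2: cancelling the defects.* Write $-\Omega_k$, entry by entry, as a sum of terms $\omega_1\wedge\omega_2$ with rational rows of size $O(\sqrt{\epsilon_2})$. For one such term, write $\omega_1=[x\ y]$ and choose rows $x',y'$ with
$$\big[x'(G_k\otimes I_2)\ \ \ (y'-hx')(G_k\otimes I_2)\big]=\omega_2.$$
For $k\ge1$ this is possible because $G_k$ is invertible. For $k=0$ it is possible using amplitude columns only. The chosen rows have size $O(\sqrt{\epsilon_2}/\epsilon_1)$.

Take three unused Walsh coordinates. Give them the following rows in $S_k$ and $S_{k+1}$, and zero rows in all other frames.

| Coordinate | Rows of $(X,Y)$ in $S_k$ | Rows of $(X,Y)$ in $S_{k+1}$ |
|---|---|---|
| first | $(x,y)$ | $(x',y')$ |
| second | $(\bar ay,hx)/\sigma$ | $0$ |
| third | $0$ | $(\bar ay',hx')/\sigma$ |

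Rows of $S_N$ are placed in $S_0$ through the definition in (8).

Defects are additive over coordinates. The first coordinate adds $\omega_1\wedge\omega_2+[x\ y]\wedge[\bar ay\ hx]$ to $\Omega_k$. It also adds $[x'\ y']\wedge[\bar ay'\ hx']$ to the next defect. Since $\sigma^2=\bar ah$, the second coordinate adds $[\bar ay\ hx]\wedge[x\ y]$ to $\Omega_k$, which cancels the first unwanted term. The third cancels the other unwanted term in the same way.

Doing this for every term makes all defects zero. The number of coordinates used depends only on $N$ and $d$.

*Step 3: the letters.* The register columns of $S_1$ still use only coordinates that $S_0$ does not use. The map $G_{(0,j)}-G^0$ takes its values in the register. So the defect at phase $0$ is zero for every letter and every automaton. Choose $\epsilon_3$ from the automaton so that $\|G_{(0,j)}-G^0\|\le\epsilon_1$.

Now apply Lemma 2, taking for $\hat W$ a close rational, symmetric, stochastic approximation of $W_k^0$. The residual $E$ can be made arbitrarily small, while $\Phi^+$ stays bounded. Thus $W_q$ is arbitrarily close to $W_k^0$, and so has positive entries.

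Everything chosen before the automaton is a finite list of rationals. The remaining operations are rational arithmetic. ∎

### C. Networks Subject to Link Removal

The same dynamics occur when every link is simply present or absent. We use the Latin square graphs of [14].

**Lemma 6.** *Lemma 5 also holds with $W_q=I-\eta L_q$, where the graphs are simple, unweighted and regular of a common degree less than $1/\eta$. Here $\eta$ and the cluster size depend on the automaton, and positivity of all entries is dropped.*

*Proof.* Start from Lemma 5 on $n$ agents. Let $D$ be a large common denominator of all the entries. Take a prime $\mathsf p\ge D$, and order the lines through the origin of $\mathbb F_{\mathsf p}^2$.

Replace each agent by a copy of this plane. Join $(i,\omega)$ to $(j,\omega')$ if $\omega-\omega'$ is a nonzero point on one of the first $(DW_q-I)_{ij}$ lines. Every degree is $(D-1)(\mathsf p-1)$. Put $\eta=1/(D(\mathsf p-1))$.

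On vectors that are constant on each plane, $I-\eta L_q$ acts as the old $W_q$. So (8) holds for the frames extended as constants on each plane.

A nontrivial character of the plane sums to $\mathsf p-1$ on the nonzero points of one line, and to $-1$ on those of every other line. On this character the adjacency matrix therefore acts as an $n\times n$ matrix with entries of modulus at most $\mathsf p$. Hence $I-\eta L_q$ has norm at most $(2n+1)/D$ on the new directions. Extend $W_k'$ by zero there and take $D$ large. ∎

## IV. Undecidability of the Admissible Step-Size Range

### A. Proof of Boundedness or Divergence

From now on $N$ is fixed, and the graphs come from Lemma 5 or Lemma 6. The symbol $o(1)$ refers to $\varepsilon\to0$, uniformly in the automaton, the signal and the cluster size. Write $M_q=M(W_q,\bar a)$.

**Theorem 1.** *For sufficiently small $\varepsilon$, the following hold.*

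*(a) If the automaton is not positive, every product of the $M_q$ has norm at most $1+o(1)$.*

*(b) If the automaton is positive, then (1) is divergent for all $a$ in a neighborhood of $\bar a$. It remains divergent if any uniformly bounded term in $\mathcal X$ is added to each step.*

*Proof.* Call a step *forward* if it increases the phase by one, and *backward* if it decreases the phase by one. A *run* is a sequence of forward steps or a sequence of backward steps. Steps 1–3 prove (a).

*Step 1: forward runs.* Extend the run into the past so that it begins with a letter. Let $\zeta(t)$ follow (7) from $(1,0,0)$. Since $\|G_q-G^0\|\le\varepsilon$, induction gives $u>0$ and $\|(s,z)\|\le2\varepsilon u$.

The vector $z$ is always a nonnegative multiple of some $T_wb$. As the automaton is not positive, $s\le0$ at all times. So $u$ is nonincreasing.

Consider the planes $\{S_k(\zeta(t)\otimes\omega):\omega\in\mathbb R^2\}$, where $k$ is the phase of the next graph. By (8), each is mapped onto the next, with $|\omega|$ preserved. Each is within angle $o(1)$ of $\mathcal D_{k-1}^+$, and
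$$\|S_k(\zeta(t)\otimes\omega)\|_{k-1}=(1+o(1))\,u(t)\,|\omega|.$$
So every part of the run has norm at most $1+o(1)$ on these planes.

Relative to the planes and their orthogonal complements, the steps are block upper triangular. By Lemma 4(b), their lower diagonal blocks have norm at most $\vartheta+o(1)$, and their off-diagonal blocks are $o(1)$. The off-diagonal block of any product is therefore at most $o(1)\sum_{j\ge0}(\vartheta+o(1))^j=o(1)$. Thus every forward run has norm at most $1+o(1)$.

*Step 2: backward runs.* Define the Euclidean norms
$$\|\xi\|_k^\sharp=\max\{\xi^\top K\xi':\ \xi'\in\mathcal X,\ \|\xi'\|_{k-1}\le1\}.$$
Both $K$ and the norms split into ring and auxiliary parts. So the new norms are equivalent to the old ones, uniformly in $Q$.

The $K$-adjoint of a backward run with phases $k-1,\dots,k'$ is a forward run with phases $k',\dots,k-1$. By Step 1, backward runs have $\sharp$-norm at most $1+o(1)$. In the same way, backward reference steps have $\sharp$-norm at most one.

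Rotating the ring coordinates by one position preserves both families of norms. It acts on $\mathcal D_k^-$ as a rotation by $2\theta$, which is irreducible. Hence $\|\cdot\|_k^\sharp=\beta_k\|\cdot\|_k$ on that plane. Backward reference steps are isometries there, so $\beta_{k-1}\le\beta_k$. Going around $\mathbb Z_N$ shows that all the $\beta_k$ equal one number $\beta$.

Fix $\varsigma>0$ and an integer $T$ with $\vartheta^T\le\varsigma$. Runs of length at most $2T$ have norm at most $1+o(1)$ by continuity.

In a longer backward run, a unit vector is after $T$ steps within $\varsigma+o(1)$ of the unit disk of $\mathcal D^-$. From then on, its $\sharp$-norm is at most $\beta+O(\varsigma)+o(1)$. The last $T$ steps bring it within $O(\varsigma)+o(1)$ of $\mathcal D^-$. Its final norm is thus at most $1+O(\varsigma)+o(1)$. Since $\varsigma$ is arbitrary, backward runs have norm at most $1+o(1)$.

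*Step 3: arbitrary signals.* A *break* is either a single step that is neither forward nor backward, or two consecutive steps in opposite directions. By Lemma 4, including $\mathcal D_k^+\cap\mathcal D_k^-=0$, every break has norm at most $\vartheta'+o(1)$ for a fixed $\vartheta'<1$.

Read any signal from left to right and remove the earliest remaining break each time. This splits the signal into breaks separated by possibly empty runs. For small $\varepsilon$, a run followed by a break has norm less than one. Only the last run remains, which proves (a).

*Step 4: divergence.* Suppose $\ell^\top T_wb>0$. Use the periodic forward signal with letters $0,w,0,w,\dots$, and start (7) from $(1,0,0)$. Let $u_j$ be the amplitude at the successive uses of letter $0$. Then
$$u_0=u_1=1,\qquad u_{j+1}=u_j+\beta'u_{j-1},$$
where $\beta'$ is a positive multiple of $\ell^\top T_wb$. So $u_j$ grows exponentially. By (8), the period map on $\mathcal X$ has an eigenvalue of modulus $\varrho>1$. This persists for $a$ near $\bar a$. Let $\varphi$ be a corresponding left eigenvector.

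The allowed initial states form the space $\mathcal Z=\{y=Hx\}$. One step from $\mathcal Z$ gives $y^+-Hx^+=(W_q-I)Hx$, which ranges over all of $\mathbf 1^\perp$. Hence $\mathcal Z+M(W_q,a)\mathcal Z=\mathcal X$.

After prepending at most one step, we can therefore make $|\varphi\xi|$ arbitrarily large by the choice of $x(0)$. With bounded added terms, each period then gives $|\varphi\xi^+|\ge\varrho|\varphi\xi|-\text{const}$. So $\xi(t)$ is unbounded. By the first line of (1), $x(t)$ is unbounded too. ∎

### B. Bounding $\alpha$

**Theorem 2.** *For every rational $\delta\in(0,1/2]$, there are $\lambda>0$ and a rational $\bar a>0$ with*
$$\bar a\le\delta\,\frac{\lambda}{\gamma}\qquad\text{and}\qquad\bar a\le\frac{9\lambda^{3/2}}{\delta}\tag{9}$$
*for which the following problem is undecidable: given graphs and quadratic costs that satisfy Assumptions 1–2, is (1) convergent for every $0<\eta\alpha<\bar a$?*

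*This holds under the promise that each graph alone gives convergence for all $0<\eta\alpha\le\bar a$. It holds within each of two classes:*

- ***(W)*** *The number of agents, the number of graphs, the costs and $\eta$ are fixed. The input consists of rational link weights.*
- ***(U)*** *The number of graphs is fixed. The graphs are unweighted and regular of the same degree.*

*Proof.* Use Lemma 5 with $\eta=1$ for (W), and Lemma 6 for (U). The nontrivial eigenvalues of (2) lie in $[-\sigma,c_1]$, and $c_1=1-\frac32\theta^2+O(\theta^3)$. So Assumption 2 and (9) hold with $\lambda=\theta^2$, for large $N$ and small $\varepsilon$.

If the automaton is positive, Theorem 1(b) gives divergence at some $a<\bar a$.

Suppose it is not positive. Let $|\xi|_k$ be the supremum of the norms of all states reachable from $\xi$ by products of the $M_q$, including $\|\xi\|_k$ itself. Every $M_q$ is nonexpansive in these norms. By Theorem 1(a),
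$$\|\xi\|_k\le|\xi|_k\le(1+o(1))\|\xi\|_k.\tag{10}$$
By Lemma 4(a) and (10), every $M(W_q,a_0)$ is a strict contraction in the norms $|\cdot|_k$. The matrix $M(W_q,a)$ is affine in $a$, so it is a strict contraction for each $a\in[a_0,\bar a)$. Lemma 3 covers $0<a\le a_0$.

Thus the whole interval is admissible exactly when the automaton is not positive. Lemma 1 now gives undecidability.

Finally, a constant signal has $k'=k$. By Lemma 4(a), it contracts $\|\cdot\|_k$ at both $a_0$ and $\bar a$, whatever the automaton. Convexity and Lemma 3 give the promise. ∎

**Remark 1.** The regime (9) is optimal up to an absolute constant. By Lemma 3, every quadratic instance is convergent once $a\le c_0^2\min\{\lambda,\lambda^{3/2}/\delta\}$. Unequal curvatures are also needed. For equal curvatures, Lemma 3 with $\delta\to0$ shows that $a\le c_0^2\lambda$ always suffices.

**Remark 2.** The positive instances show that the bound $a<\lambda/\gamma$ does not ensure convergence under switching, even with an arbitrarily large safety factor. Our $W_q$ are nonnegative and every fixed-graph system is stable. We do not impose the additional, more conservative bound on $\eta$ used in Algorithm 1 of [1].

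## V. Application: Nonlinear SVM-Type Costs

Keep the costs on the first ring. On the second ring use
$$f_i(x)=\tfrac12(1-\delta)x^2+\nu\log\cosh x,\tag{11}$$
where $\nu\in(0,\delta]$ is rational. Assumption 1 still holds. Since
$$2\log\cosh x=\log(1+e^{2x})+\log(1+e^{-2x})-\log4,$$
this is a ridge term plus two logistic losses, the type of cost used for classification in [1].

Let $\psi(x)$ have entries $\tanh x_i$ on the second ring and zero on the first. In the variables $\xi=(x,\,y-\nu\psi(x))$, method (1) at $a=\bar a$ starts in $\mathcal Z$ and reads
$$\xi^+=M(W,\bar a)\xi+\nu\,\mathcal N_W(x),\qquad\mathcal N_W(x)=\big(-\bar a\psi(x),\ (W-I-\bar aH)\psi(x)\big).$$
The term $\mathcal N_W(x)$ lies in $\mathcal X$ and is bounded. The next lemma shows that it damps the wave at every amplitude.

**Lemma 7.** *For large $N$ there are $\nu>0$ and $\vartheta''<1$, independent of $Q$, such that for all $k,k'$ and all $\xi\in\mathcal X$,*
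$$\big\|M_{k'}^0\xi+\nu\max\{1,\|\xi\|_k\}\,\mathcal N_{W^0_{k'}}(x)\big\|_{k'}\le\vartheta''\|\xi\|_k.$$

*Proof.* Abbreviate $\mathcal N=\mathcal N_{W^0_{k'}}(x)$. Here "const" denotes a positive number that may depend on $N$, while constants in $O(\cdot)$ do not depend on $N$.

We have $\|\mathcal N\|\le\text{const}\cdot\min\{1,\|\xi\|\}$. Fix a small angle $\varsigma$. By Lemma 4, a small $\nu$ suffices unless $k'=k\pm1$ and $\xi$ is within angle $\varsigma$ of $\mathcal D_k^\pm$. In that case we prove
$$\langle M^0_{k'}\xi,\mathcal N\rangle_{k'}\le-\text{const}\cdot\|\xi\|\min\{1,\|\xi\|\}.\tag{12}$$
Expanding the square then gives the lemma for small $\nu$.

Take the plus sign, and let $\xi^0$ be the projection of $\xi$ on $\mathcal D_k^+$. On cluster $j$ of the second ring, its $x$-component is $A_0\cos u_j$, where $u_j=u_0+2\theta j$. The amplitude $A_0$ is comparable to $\|\xi\|$.

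*Step 1: the first Fourier mode of $\psi(x)$.* Put $\Theta(u)=\tanh(A_0u)/\min\{1,A_0\}$. This function is odd, increasing and concave on $[0,\infty)$. For $0<|u|\le1$ and every real $u'$, it follows that
$$\tanh(1)|u|\le|\Theta(u)|\le1,\qquad|\Theta(u')-\Theta(u)|\le\min\Big\{\frac{2|u'-u|}{|u|},\ 2+|u'-u|\Big\}.$$
All but at most two clusters have $|\cos u_j|\ge\theta/2$. So for small $\varsigma$, the mean of $|\Theta(x_i/A_0)-\Theta(\cos u_j)|$ over the agents of the second ring is $O(\theta)$.

The function $\Theta(\cos u)$ has total variation at most four. Hence
$$\frac2N\sum_j\Theta(\cos u_j)e^{-\mathrm iu_j}=\chi_0+O(\theta),\qquad\chi_0=\frac1\pi\int_0^{2\pi}\Theta(\cos u)\cos u\,du\ge\tanh1.$$
Thus, on the second ring, mode one of $\psi(x)$ is $\chi$ times that of the $x$-component of $\xi^0$, where
$$\chi=\frac{\min\{1,A_0\}}{A_0}\,(\chi_0+O(\theta)).$$

*Step 2: its effect on the wave.* Use the notation of Lemma 4, and write the mode-one coordinates of $\xi^0$ as $\beta r$. Mode one of $\psi(x)$ is then
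$$\frac{\chi\beta}{\sqrt8}\big(e_{k'}-e'_{k'}+O(\theta)\big).$$
Let $\hat{\mathcal N}$ be mode one of $\mathcal N$. Its $v_2$-coordinate is $(\theta\chi\beta/\delta)(1+O(\theta))$. Its $x_1$, $v_1$ and $x_2$-coordinates are $O(\theta^3|\chi\beta|)$.

By (3), the $v_1$-coordinate of $A\hat{\mathcal N}$ is $(-\mathrm i\theta^2\chi\beta/\delta)(1+O(\theta))$, and the other three are $O(\theta^3|\chi\beta|)$. Since $l^*=\mu^{-1}l^*A$,
$$l^*\hat{\mathcal N}=\frac{\theta^2\chi\beta}{\sqrt2\,\delta}\big(e^{3\pi\mathrm i/4}+O(\theta)\big).$$

The inner product $\langle M^0_{k'}\xi^0,\mathcal N\rangle_{k'}$ is a positive multiple of $\operatorname{Re}(\overline{\mu\beta}\,l^*\hat{\mathcal N})$. For large $N$, it is therefore at most $-\text{const}\cdot A_0\min\{1,A_0\}$. Replacing $\xi^0$ by $\xi$ changes it by at most $\varsigma\|\xi\|\|\mathcal N\|$. This proves (12) for small $\varsigma$.

For the minus sign, the same calculation gives $e^{-3\pi\mathrm i/4}$, which has the same real part. ∎

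**Theorem 3.** *In the setting of Theorem 2, with the costs (11) on the second ring and a suitable fixed $\nu$, it is undecidable whether (1) is convergent at the single step-size $\eta\alpha=\bar a$. This holds in both classes (W) and (U), under the promise that each graph alone gives convergence. The convergent instances are not recursively enumerable.*

*Proof.* If the automaton is positive, Theorem 1(b) gives divergence, because $\mathcal N_W$ is bounded.

Otherwise, put $\chi=1/\max\{1,\|\xi\|_k\}$ and write
$$\xi^+=(1-\chi)M_q\xi+\chi\big(M_q\xi+\nu\chi^{-1}\mathcal N_{W_q}(x)\big).$$
Lemma 7 and (10) give
$$|\xi^+|_{k'}\le\big(1-\chi(1-\vartheta''-o(1))\big)\,|\xi|_k.$$
So the state stays bounded, $\chi$ stays bounded away from zero, and $\xi(t)\to0$ geometrically. Zero is the minimizer.

For a constant signal, the same argument applies in $\|\cdot\|_k$ for any automaton. This gives the promise.

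Thus the method is convergent exactly when the automaton is not positive. The positive automata can be enumerated by trying all words. By Lemma 1, the others cannot be enumerated. ∎

**Remark 3.** Every sound family of mechanically checkable convergence certificates therefore misses some convergent instance.

## VI. Conclusions and Future Directions

Over a finite family of connected undirected graphs, consensus converges under arbitrary switching. Adding gradient tracking makes convergence undecidable, even for scalar, nearly identical, strongly convex costs. The exact step-size test suggested by [1] therefore cannot exist.

Our reduction works at the boundary of stability and allows the graph to change at every iteration. It leaves three questions open:

- the complexity of approximating the largest safe step-size;
- the corresponding problem with a dwell time or in continuous time;
- convergence at a single step-size for quadratic costs, which is a special case of deciding whether a joint spectral radius is less than one.
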